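# ON IN-TREES, OUT-TREES, AND A RANDOMIZED $\tilde O(n+B^2)$ ALGORITHM FOR THE IN-TREE KNAPSACK

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T$ be a directed tree on $n$ vertices with non-negative integer weights and values. The Tree Knapsack problem asks for a most valuable set of vertices that weighs at most $B$ and contains the predecessors of all its members. Dynamic programming solves it in time $O(nB)$, both when the arcs point away from a root and when they point toward it. We ask whether these two cases are equally hard. For in-trees we give a Monte Carlo algorithm with expected running time $\tilde O(n+n^{1-c/2}B^c)$, where $c\in[1,2]$ is any exponent achievable for (max,+)-convolution. This yields $\tilde O(n+B^2)$ by elementary means, $\tilde O(n^{1.9995})$ when $B=n$, and $\tilde O(n+\sqrt n\,B)$ when values equal weights. The capacity may be replaced by the optimal value, and the method extends to directed trees in which few vertices have more than one outgoing arc. We end by showing that an $\tilde O(n+B^2)$ algorithm for out-trees would refute the Strong Exponential Time Hypothesis, and would find maximum-weight triangles in $N$-vertex graphs in time $\tilde O(N^{8/3})$.

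## 1. Introduction

Let $T=(V,A)$ be a tree on $n$ vertices whose edges have been given directions. Let each vertex $v$ have a non-negative integer weight $w(v)$ and value $p(v)$, and let $B$ be a positive integer. Call $S\subseteq V$ *closed* if $v\in S$ and $(u,v)\in A$ imply $u\in S$. The *Tree Knapsack* problem is to find a closed set $S$ with $w(S)\le B$ for which $p(S)$ is as large as possible. We write $P^*$ for the optimal value and $P$ for $p(V)$.

In an *out-tree* all arcs point away from a root, as when one investment opens the way to several others. In an *in-tree* they point toward the root, as when an assembly needs all of its parts but each part is also useful alone.

Johnson and Niemi [12] introduced left-right dynamic programming and used it to solve the out-tree problem in time $O(nP^*)$. They treated an in-tree as the complement of an out-tree, obtaining $O(n(P-P^*))$, so in their paper the in-tree looks like the more awkward case. This difference is inessential. Out-trees can also be handled in time $O(nB)$ [6]. Both $O(nB)$ and $O(nP^*)$ hold for in-trees, since subtrees are intervals in postorder and the dynamic program for interval conflicts applies [16]. We know of no published improvement by a polynomial factor in either case. Other work has extended the linear dependence on $B$ to further tree constraints [13] and has studied the case $p=w$ [10].

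Much more is known when there are no arcs. Bringmann [5] solved Subset Sum in time $\tilde O(n+B)$,\* and Cygan et al. [7] adapted his method to reduce the ordinary knapsack problem to (max,+)-convolution. Disjoint paths give the multiple-choice knapsack problem. For this, Pawlewicz [14] and Vaughn [17] obtained $O(n+u^4)$ and $\tilde O(n+u^3)$, where $u$ is the largest range of weights within a class and may be as large as $B$. These algorithms take independent items, or classes whose alternatives are listed, whereas a tree that branches can have exponentially many closed sets.

We ask whether the factors $n$ and $B$ can be separated on trees, and whether the answer depends on the direction of the arcs. Our main contribution is an algorithm that separates them for in-trees. We also give evidence that this cannot be done for out-trees.

Call $c\in[1,2]$ *admissible* if the (max,+)-convolution of two vectors of length $N$ can be computed without error in expected time $\tilde O(N^c)$. Clearly $2$ is admissible. Alman and Vassilevska Williams [2, Theorem 2] give a Las Vegas algorithm for the (min,+)-product of real $N\times N$ matrices with expected time $O(N^{2.998})$. A convolution of length $N$ reduces to $O(\sqrt N)$ such products of order $O(\sqrt N)$ [4], so $1.999$ is admissible too. When $p=w$ we need only Boolean convolutions, and the fast Fourier transform lets us take $c=1$.

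In Section 2 we restate the in-tree problem in terms of antichains. In Section 3 we lay the trees of a forest along a common line. Section 4 contains the central dynamic program, which finds solutions lying almost entirely in one unknown tree. In Section 5 we remove that restriction.

In Section 6 we apply the result to a directed tree in which $k-1$ vertices have more than one outgoing arc. With $Q=\min\{B,P^*\}$, we obtain a Monte Carlo algorithm with expected time

$$\tilde O\bigl(n+k^{c/2}\,n^{1-c/2}\,Q^c\bigr).$$

An in-tree has $k=1$. The bound is then $\tilde O(n+Q^2)$ with elementary convolution, $\tilde O(n+n^{0.0005}Q^{1.999})$ with that of [2], and $\tilde O(n+\sqrt n\,Q)$ when $p=w$. For general values this beats $O(nQ)$ once $n$ is about as large as $Q$. For $p=w$ no such condition is needed. Section 7 gives the reductions that stand in the way of similar bounds for out-trees.

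---

\* The notation $\tilde O$ hides powers of the logarithms of the parameters shown. We assume a unit-cost random access machine whose registers can hold sums of weights and values.

## 2. Antichains and Tables

Root an in-tree at its sink, so that the predecessors of a vertex are its proper descendants. A closed set is then a union of complete subtrees, and is determined by their roots. This suggests the following setting.

A *sized forest* is a rooted forest in which each vertex $v$ has an integer *gain* $g(v)$, of either sign, and a positive integer *size* $s(v)$ that is at least the sum of the sizes of its children. Two vertices are *related* if they are equal or one is an ancestor of the other. An *antichain* is a set in which no two distinct vertices are related. Sizes and gains of sets are obtained by summing. An antichain of descendants of $v$ has size at most $s(v)$. Hence every subset of the vertices, with the inherited ancestor relation, is again a sized forest.

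Given a capacity $Q$, we seek the largest gain of an antichain of size exactly $q$, for each $q\le Q$.

A *table* for a vertex set $U$ is a vector $Y$, indexed by an interval of non-negative integers, in which each entry $Y[q]$ is either $-\infty$ or the gain of some antichain in $U$ of size $q$. Entries outside the interval are read as $-\infty$. The table *covers* an antichain $X$ if $Y[s(X)]\ge g(X)$. The *trivial* table has the single entry $Y[0]=0$.

We operate on tables by restricting their indices, by taking entrywise maxima, and by forming *products*

$$(Y*Y')[q]=\max_{q'}\ \bigl(Y[q']+Y'[q-q']\bigr).$$

Suppose $Y$ and $Y'$ are tables for $U$ and $U'$, and no vertex of $U$ is related to one of $U'$. Then $Y*Y'$ is a table for $U\cup U'$. It covers $X\cup X'$ whenever $Y$ covers $X\subseteq U$ and $Y'$ covers $X'\subseteq U'$. Tables of length $N$ can be multiplied in expected time $\tilde O(N^c)$, wherever their index intervals begin. Here and below, $c$ is either admissible, or is $1$ and all gains are zero.

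A familiar exchange argument limits the number of vertices that matter.

**Lemma 1.** *In time $O(n+Q)$ one can reduce a sized forest on $n$ vertices to at most $Q^2$ of its vertices, all of size at most $Q$, without changing the largest gain at any size $q\le Q$.*

*Proof.* Delete the vertices of size greater than $Q$. Since sizes are positive, a vertex with a child of its own size has no other child. Related vertices of equal size are therefore interchangeable in any antichain. From each maximal path of them, keep one of largest gain. Distinct vertices of equal size are now unrelated. For each size $t$, use linear-time selection to keep the $Q$ vertices of largest gain, or all of them if there are fewer.

Suppose an antichain $X$ of size at most $Q$ contains a vertex $v$ of size $t$ that was discarded in this last step. A vertex $u\in X-\{v\}$ is related to at most one vertex of size $t$ if $s(u)\le t$, and to at most $s(u)/t$ otherwise. In either case the number is at most $s(u)$. Thus at most $Q-t$ of the $Q$ kept vertices of size $t$ are related to members of $X-\{v\}$. Any other one can replace $v$ without loss. Repeat until no discarded vertex remains. □

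## 3. Laying Trees Along a Line

The forest left by Lemma 1 may contain very many trees, and we cannot afford a table of length $Q$ for each. To let the trees share their tables, we represent their vertices by intervals on a common line. The use of padded intervals with aligned starting points comes from ancestry labeling schemes [8,9]. We need two further properties: the length of an interval should determine the size of its vertex, and each interval should be preceded by a gap.

Let $\beta(i)$ be the number of binary digits of $i$, and put

$$\varphi(t)=2\sum_{i=1}^t\beta(i).$$

The function $\varphi$ is strictly increasing and integer-valued. If $1\le i\le t\le a$, then $a+i\ge 2i$ and so $\beta(a+i)\ge\beta(i)+1$. Consequently

$$\varphi(a+t)\ge\varphi(a)+\varphi(t)+2t\qquad(1\le t\le a).\tag{1}$$

Let $\hat Q$ be the least power of two that is at least $Q$, and let $M=2^L$ be the least power of two greater than $\hat Q+\varphi(Q)$. Then $M=O(Q\log 2Q)$, and $\varphi(t)\le 2Lt$ for $t\le Q$. We call $0,1,\ldots,M-1$ the *positions*.

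**Lemma 2.** *In a sized forest whose sizes are at most $Q$, each vertex $v$ can be given an interval $J(v)$ of $\varphi(s(v))$ consecutive positions, beginning at $\ell(v)$, so that the following hold within each tree.*

(i) *If $u$ is a descendant of $v$ then $J(u)\subseteq J(v)$. Unrelated vertices have disjoint intervals.*

(ii) *The number $\ell(v)$ is a multiple of $2^{\lfloor\log_2 s(v)\rfloor}$.*

(iii) *The $s(v)$ positions just before $\ell(v)$ lie only in intervals of proper ancestors of $v$.*

*Proof.* Start every root at $\hat Q$. Suppose $v$ has been placed. Let $u_1,u_2,\ldots$ be its children in order of non-increasing size, and put $a_i=s(u_1)+\cdots+s(u_i)$. Set $\ell(u_1)=\ell(v)$. For $i\ge2$, let $\ell(u_i)$ be the first position satisfying (ii) that is at least $\ell(v)+\varphi(a_{i-1})+s(u_i)$.

The rounding adds less than $s(u_i)$, and $s(u_i)\le a_{i-1}$. By (1), both $J(u_i)$ and the $s(u_i)$ positions before it lie in

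$$[\,\ell(v)+\varphi(a_{i-1}),\ \ell(v)+\varphi(a_i)\,).$$

These ranges lie in $J(v)$, and are disjoint from one another and from $J(u_1)$. This proves (i), and it proves (iii) for every child but the first. Roots clearly satisfy (ii) and (iii). A first child inherits both properties from its parent. □

Intervals belonging to different trees may overlap arbitrarily. What matters is that two vertices with disjoint intervals are always unrelated.

## 4. One Tree and a Little Dust

If we knew that the desired antichain lay in a single tree, we could superimpose all the trees and look for disjoint intervals on the line. The difficulty is caused by small contributions from other trees, which we call *dust*. A dust vertex may lie under a long interval of the main tree, and it may be used precisely because it comes from a different tree.

We deal with this by refining the set of trees and the line together. At level $j$ there will be $2^j$ classes of trees, roughly $2^j$ ranges of the line for each class, and a table of length roughly $Q/2^j$ for each range. With elementary convolution, every level then costs roughly $Q^2$. The dust itself is passed to a *subroutine*, which takes a sized forest and a capacity and returns a table for that forest. In Section 5 the subroutine will be our own algorithm.

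**Lemma 3.** *Let $F$ be a sized forest with $n$ vertices, $1\le n\le Q^2$, all of size at most $Q$, and let $0<d\le Q/(32L^2)$. There is a randomized procedure $\mathrm{DUST}(F,Q,d)$ that returns a table for $F$ and has the following properties.*

(a) *It calls the subroutine on non-empty forests with $n_i$ vertices and capacities $Q_i<Q$, where*

$$\sum_i n_i\le Ln,\qquad \sum_i Q_i^2\le256L^3d^2.$$

(b) *Apart from these calls, it takes expected time $L^{O(1)}n^{1-c/2}Q^c$.*

(c) *Suppose each call covers any fixed antichain within its capacity with probability at least $1-1/(16M)$. Let $X$ be a fixed antichain of size at most $Q$ whose part outside some one tree has size at most $d$. Then the returned table covers $X$ with probability at least $1/2$.*

The rest of this section describes the procedure and proves the lemma.

**Classes and cut points.** Lay out $F$ by Lemma 2, and give each tree an independent random string of $L$ bits. For $0\le j\le L$, a *class of level $j$* consists of the trees whose strings have a given prefix of length $j$. It may be empty.

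Divide the positions into $2^j$ consecutive *blocks of level $j$*, each of length $b_j=M/2^j$. A block of level $L$ is represented by its only position. Every other block takes the representative of one of its two halves, chosen by an independent fair coin. Let $C_0=\{-1,M\}$. For $j\ge1$, let $C_j$ consist of $-1$, $M$, and the representatives of level $j$. Then $C_j\subseteq C_{j+1}$, and the representatives of any one level are independent and uniform in their blocks. These cut points are in the spirit of skip lists [15] and random dissections [3].

For a class $I$ and integers $x<y$, let $F[I,x,y]$ be the set of vertices in trees of $I$ whose intervals lie strictly between $x$ and $y$. Put

$$d_j=8Ld/2^j,\qquad h_j=3Lb_j,\qquad \Delta_j=9L^2b_j.$$

Note that $d_j<b_j$ and $(2L+1)h_j\le\Delta_j$.

For each $j<L$, each class $I$ of level $j+1$, and each two consecutive points $x<y$ of $C_j$, call the subroutine on $F[I,x,y]$ with capacity $\lfloor d_j\rfloor$. If that forest is empty, use the trivial table instead. For fixed $j$ there are at most $4^{j+1}$ such forests, and they are disjoint. Since $4^{j+1}d_j^2=256L^2d^2$ and $d_j<Q$, this proves (a).

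**The recurrences.** Let $\sigma(x,y)$ be the largest $t\ge0$ with $\varphi(t)\le y-x-1$. The *level-$j$ window* of $(x,y)$ is the set of integers $q\ge0$ with $|q-\sigma(x,y)|\le\Delta_j$.

A pair $x<y$ of points of $C_j$ is *live* for a class $I$ of level $j$ if some $v\in F[I,x,y]$ nearly fills it, in the sense that

$$y-x-1-\varphi(s(v))\le\Delta_j.\tag{2}$$

We define a table $Y_j[I,x,y]$ for $F[I,x,y]$. If the pair is not live, the table is trivial and is not stored. For live pairs we use the following rules, in order of decreasing $j$.

**(A)** If $j=L$, the table has one entry, at index $\sigma(x,y)$. It is the largest gain of a vertex in a tree of $I$ whose interval is exactly $\{x+1,\ldots,y-1\}$, or $-\infty$ if there is none.

**(B)** If $j<L$, let $I'$ and $I''$ be the two classes of level $j+1$ into which $I$ splits. Consider the points of $C_{j+1}\cap[x,y]$ that lie within distance $\Delta_j$ of $x$ or of $y$. Let $Z_x$ be trivial. For the other such points $z$, from left to right, let

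$$Z_z=\max_{z'<z}\ Z_{z'}*Y_{j+1}[I',z',z].$$

Here $z'$ ranges over the same points, and each product is restricted to the level-$j$ window of $(x,z)$.

**(C)** Let $D$ be the product of the subroutine's tables for $I''$ over all consecutive pairs of $C_j\cap[x,y]$, restricted to indices at most $d_j$. Restrict $Z_y*D$ to the level-$j$ window of $(x,y)$. Repeat (B) and this computation with $I'$ and $I''$ exchanged. Then $Y_j[I,x,y]$ is the maximum of the two results.

The procedure returns $Y_0[F,-1,M]$, restricted to $[0,Q]$. Every product joins either different trees or disjoint ranges of the line. Thus all these vectors are tables, whatever the random choices.

**Running time.** We first count the live pairs of level $j$, summed over the classes. A vertex satisfies (2) for only $O(L^2)$ choices of $x$ and $O(L^2)$ choices of $y$. The count is therefore $O(L^4n)$.

For a second bound, consider vertices with sizes in $[2^i,2^{i+1})$. By Lemma 2(ii), their intervals begin in at most $M/\max\{2^i,b_j\}$ different blocks. These intervals have length at most $4L2^i$, so once the first block is known there are at most $4L2^i/b_j+2$ possibilities for the last. This gives at most $(4L+2)2^j$ pairs of blocks. There are at most $L$ values of $i$, and each pair of blocks accounts for $O(L^4)$ live pairs in each of the $2^j$ classes. The count is therefore also $O(L^64^j)$.

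For each live pair, rule (B) uses $O(L^4)$ products of tables of length $O(\Delta_j)$. For rule (C), arrange the subroutine calls made for each class in a balanced binary tree, in left-to-right order. Store at each node the product of the tables below it, restricted to indices at most $d_j$. This takes $O(\min\{n,4^j\})$ products in all, after which each $D$ takes $O(L)$ more. Level $j$ thus costs

$$L^{O(1)}\min\{n,4^j\}\,(M/2^j)^c\ \le\ L^{O(1)}n^{1-c/2}Q^c,$$

because $\min\{n,4^j\}\le n^{1-c/2}(4^j)^{c/2}$.

The live pairs can be listed from the vertices that make them live. This, the layout, and the remaining bookkeeping take time $L^{O(1)}(n+M)$, which is within the bound since $1\le n\le Q^2$. This proves (b).

**Coverage.** Write $X=X_0\cup X_1$, where $X_0$ is the part of $X$ in the main tree and the dust $X_1$ has size at most $d$. Let $I_j$ be the class of level $j$ containing the main tree. Call a position *free* if it lies in no interval of $X_0$, and regard $-1$ and $M$ as free. We want three events to hold for every $j$ for which they are defined.

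(E1) The dust in $I_j$ has size at most $d_j$.

(E2) No interval of a dust vertex in $I_j$ contains a point of $C_{j+1}$.

(E3) Fewer than $h_j$ free positions lie strictly between any two consecutive free points of $C_j$.

Events (E1) and (E3) are automatic for $j=0$. The expected size of the dust in $I_j$ is at most $d/2^j$. By Markov's inequality, (E1) fails for some $j$ with probability at most $L\cdot1/(8L)=1/8$.

The dust intervals have total length at most $2Ld$. A given dust vertex is in $I_j$ with probability $2^{-j}$, and independently a given position is in $C_{j+1}$ with probability $2^{j+1}/M$. So (E2) fails for some $j$ with probability at most $4L^2d/M\le1/8$.

For $j\ge1$, a fixed set of $h_j$ positions, with $r_i$ of them in the $i$th block, avoids $C_j$ with probability $\prod_i(1-r_i/b_j)\le e^{-3L}$. In the ordered list of free positions there are at most $M$ runs of $h_j$ consecutive members. So (E3) fails for some $j$ with probability at most $LMe^{-3L}<1/8$.

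Fix classes and cut points for which all three events hold. Fewer than $2M$ subroutine calls concern the classes $I_j-I_{j+1}$, $0\le j<L$. By (E1), the part of $X$ in each of these calls is within its capacity. With probability at least $7/8$, all of them cover their parts of $X$. Assume that they do. Our assumptions together hold with probability at least $1/2$, and we show that they imply that $X$ is covered.

**Claim.** *Let $x<y$ be free, with fewer than $h_j$ free positions strictly between them. Then either no interval of $X_0$ lies between them and $y-x-1<h_j$, or the leftmost such interval belongs to a vertex satisfying (2). In both cases, for $I=I_j$ or (if $j<L$) $I=I_{j+1}$, the size of $X\cap F[I,x,y]$ lies in the level-$j$ window of $(x,y)$.*

Since $x$ and $y$ are free, each interval of $X_0$ lies wholly between them or wholly outside. If none lies between them, then $y-x-1<h_j$. Both $\sigma(x,y)$ and the size of the dust are then at most $h_j$, and the claim follows.

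Otherwise let $v$ be the vertex with the leftmost interval. By Lemma 2(iii), every later vertex $u$ of $X_0$ in this range is immediately preceded by $s(u)$ free positions. These come after the previous interval of $X_0$, so the gaps are disjoint and lie between $x$ and $y$. The later vertices therefore have total size less than $h_j$, and they occupy fewer than $2Lh_j$ positions. Adding the free positions gives (2).

It follows that $s(v)\le\sigma(x,y)\le s(v)+\Delta_j$. The size of $X\cap F[I,x,y]$ lies between $s(v)$ and $s(v)+h_j+d_j\le s(v)+\Delta_j$. The two quantities thus differ by at most $\Delta_j$, which proves the claim.

We now show, by downward induction on $j$, that $Y_j[I_j,x,y]$ covers $X\cap F[I_j,x,y]$ whenever $x<y$ are consecutive free points of $C_j$. By (E3), the claim applies to such a pair.

If the pair is not live, the first case of the claim holds. The range is then so short that any vertex of $F[I_j,x,y]$ would satisfy (2). Hence there is none, and the trivial table suffices. From now on suppose the pair is live.

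If $j=L$, there is no dust in $I_L$, since $d_L<1$. Every position belongs to $C_L$, so no position between $x$ and $y$ is free. Each interval of $X_0$ is preceded by a free position, so the range is exactly one such interval. Rule (A) covers its vertex.

If $j<L$, take $I'=I_{j+1}$, and let $x=z_0<z_1<\cdots<z_r=y$ be the free points of $C_{j+1}\cap[x,y]$. In either case of the claim, all of them lie within distance $\Delta_j$ of $x$ or $y$, so rule (B) considers them. By freeness and (E2), no vertex of $X$ in $I_j$ has an interval containing any $z_i$. Hence $X\cap F[I',x,z_i]$ is the disjoint union of $X\cap F[I',x,z_{i-1}]$ and $X\cap F[I',z_{i-1},z_i]$. The second set is covered by $Y_{j+1}[I',z_{i-1},z_i]$, by induction. The size of the union survives the restriction in (B), by the claim applied to $(x,z_i)$. Thus $Z_{z_i}$ covers $X\cap F[I',x,z_i]$ for each $i$ in turn.

The set $X\cap F[I'',x,y]$ is dust of size at most $d_j$. By (E2), each of its intervals lies between consecutive points of $C_j$, so $D$ covers it. Therefore $Z_y*D$ covers $X\cap F[I_j,x,y]$, and by the claim it still does so after the restriction in (C).

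This completes the induction. The case $j=0$ gives (c), and Lemma 3 is proved. □

## 5. The Complete Algorithm

We reduce the general problem to Lemma 3 by the two-stage random partition of Bringmann [5]. The recursion on the dust is affordable for the following reason. Using $K$ groups multiplies the number of calls by about $K$, but divides the square of each capacity by about $K^2$.

Fix a power of two $\lambda\ge\max\{1024,\,2L+8\}$, where $L$ belongs to the original capacity, and put $K=\lambda^{13}$. These two numbers stay the same throughout the recursion. The algorithm $\mathrm{PROFILE}(F,Q)$ is as follows, with every resulting table restricted to $[0,Q]$.

1. Apply Lemma 1. If no vertex remains, as happens when $Q=0$, return the trivial table.
2. Assign the trees independently and uniformly to $K$ groups.
3. For each group, perform $\lambda$ independent trials of steps (a)–(c), and take the maximum of the resulting tables.
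   - (a) Assign the trees of the group independently and uniformly to $\lambda^2$ subgroups.
   - (b) On each non-empty subgroup, run DUST $\lambda$ times with $d=\lambda Q/K$ and with PROFILE as the subroutine. Take the maximum of the $\lambda$ tables.
   - (c) Multiply the tables of the subgroups. An empty product is trivial.
4. Return the product of the tables of the groups.

The condition $d\le Q/(32L^2)$ holds because $L\le\lambda$. By Lemma 3(a) the capacities decrease, so the recursion ends.

**Theorem 1.** *Let $c$ be admissible, or let $c=1$ and all gains be zero. Given a sized forest with $n\ge1$ vertices and a capacity $Q\ge1$, PROFILE returns a table for the forest in expected time*

$$O(n)+\lambda^{O(1)}n^{1-c/2}Q^c.$$

*The table covers any fixed antichain of size at most $Q$ with probability at least $1-2^{-\lambda/2}$.*

*Proof.* The products in steps 3 and 4 join different trees, so the result is always a table.

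We prove the coverage statement by induction on the capacity, the case of capacity $0$ being trivial. Since $2^{-\lambda/2}\le1/(16M)$, the induction hypothesis supplies the assumption of Lemma 3(c). By Lemma 1 we may suppose that the fixed antichain $X$ survives step 1.

Call a tree *heavy* if its part of $X$ has size greater than $Q/K$, and *light* otherwise. There are fewer than $K$ heavy trees. For a given group, consider the number of its heavy trees, and also $K/Q$ times the size of $X$ in its light trees. Each is a sum of independent variables in $[0,1]$, with total mean at most $1$. By the Chernoff bound, each exceeds $\lambda$ with probability at most $(e/\lambda)^\lambda\le2^{-\lambda}$.

Suppose neither does. A trial then places the heavy trees in distinct subgroups with probability at least $1-\binom\lambda2/\lambda^2>1/2$. So some trial does this, except with probability $2^{-\lambda}$. In the first such trial, the part of $X$ in each non-empty subgroup satisfies the condition of Lemma 3(c). Step 3(b) therefore covers it, except with probability $2^{-\lambda}$. If none of these failures occurs in any group, step 4 covers $X$. The total probability of failure is at most

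$$K(\lambda^2+3)2^{-\lambda}\le2^{-\lambda/2}.$$

For the running time, put $\Phi(n,Q)=n^{1-c/2}Q^c$, and let $m\le\min\{n,Q^2\}$ vertices survive step 1. There are at most $K\lambda^4$ runs of DUST, and each vertex takes part in $\lambda^2$ of them. By Lemma 3(a), the recursive calls made directly by these runs satisfy

$$\sum_i n_i\le\lambda^3m,\qquad \sum_i Q_i^2\le K\lambda^4\cdot256\lambda^3\Bigl(\frac{\lambda Q}{K}\Bigr)^2=\frac{256\,Q^2}{\lambda^4}\le\frac{Q^2}{4\lambda^3}.$$

Hölder's inequality now gives

$$\sum_i\Phi(n_i,Q_i)\le\Bigl(\sum_i n_i\Bigr)^{1-c/2}\Bigl(\sum_i Q_i^2\Bigr)^{c/2}\le\lambda^{3-3c}\,2^{-c}\,\Phi(n,Q)\le\tfrac12\Phi(n,Q).\tag{3}$$

Charge to the caller the $O(n_i)$ time that a recursive call spends reading its forest in step 1. These charges total $O(\lambda^3m)$, and $m\le\Phi(n,Q)$. By Lemma 3(b), the work charged to one invocation is then $\lambda^{O(1)}\Phi(n,Q)$. By (3), the sum of $\Phi$ over the invocations at least halves from each depth of the recursion to the next. Summing over the depths, and adding $O(n)$ for the first reading of the input, proves the bound. □

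## 6. In-Trees and Trees with Few Forks

Call a vertex of a directed tree a *fork* if more than one arc leaves it. The in-trees are exactly the directed trees without forks.

**Theorem 2.** *Consider a Tree Knapsack instance with $n$ vertices and $k-1$ forks, and let $Q=\min\{B,P^*\}$. Let $c$ be admissible, or let $c=1$ and $p=w$. There is a randomized algorithm that runs in expected time*

$$\tilde O\bigl(n+k^{c/2}n^{1-c/2}Q^c\bigr),$$

*always returns a feasible closed set, and returns an optimal one with probability at least $1-1/(3n)$.*

*Proof.* For a bound $R\ge1$, we show how to compute two profiles. The *weight profile* gives the largest value of a closed set of each exact weight $q\le R$. The *value profile* gives the least weight of a closed set of each exact value $q\le R$.

Consider first a forest of in-trees. For the weight profile, a complete subtree of weight zero can be added to any closed set without harm. Delete all such subtrees, and add their total value to every entry at the end. Let $s(v)$ and $g(v)$ be the weight and value of the remaining subtree rooted at $v$.

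For the value profile, let $s(v)$ be the value of the subtree rooted at $v$, and let $g(v)$ be the negative of its weight. A vertex of size zero can be dropped from any antichain without harm, so omit these vertices from the sized forest.

If $p=w$, the gain is determined by the size and may be replaced by zero. In every case, Theorem 1 gives the whole profile correctly except with probability $(R+1)2^{-\lambda/2}$.

Now take an arbitrary directed tree, and root its underlying tree anywhere. Mark the root, the forks, and the lowest common ancestors of all pairs of these. At most $2k$ vertices are marked. Each component of unmarked vertices has one marked neighbor above it and at most one below it, since two below would have a marked lowest common ancestor in the component. Collect the components that have the same set of marked neighbors into a *piece*. There are at most $4k$ pieces, and each is a forest of in-trees.

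For each piece, try the at most four ways of choosing or rejecting its marked neighbors. A vertex with an arc to a chosen neighbor is forced in, together with its predecessors in the piece. A vertex with an arc from a rejected neighbor is forced out, together with its successors in the piece. Discard the case if these demands conflict. Otherwise the unforced vertices form a forest of in-trees with no further constraints. Compute its profile, and shift it by the weight and value of the vertices forced in. If the pieces have $n_i$ vertices, concavity gives

$$\sum_i n_i^{1-c/2}\le(4k)^{c/2}n^{1-c/2}.$$

Join each marked vertex to its nearest marked proper ancestor. Each edge of the resulting tree represents an arc of $T$ or a piece with two neighbors, and every other piece is attached to one marked vertex. The usual bottom-up computation, with one table for each status of each marked vertex, combines the profiles in $O(k)$ products. Since $k\le n$, either profile of $T$ is obtained in expected time $O(n)+\lambda^{O(1)}k^{c/2}n^{1-c/2}R^c$.

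The weight profile with $R=B$ solves the problem. To use $P^*$ instead, let $P_0$ be the largest value of a vertex that belongs to some feasible closed set. It can be found in linear time, because in a tree the in-neighbors of a vertex have disjoint closures. If $P_0=0$, return the empty set. Otherwise start with $R=2P_0$, and find from the value profile the largest feasible value $q\le R$. If $q\le R/2$, stop. If not, double $R$ and repeat.

A feasible closed set can be emptied one vertex at a time while staying closed, and each step loses at most $P_0$. If $P^*>R$, there is therefore a feasible value in $(R-P_0,R]$, and this exceeds $R/2$. So when the profiles are correct, we stop only with $q=P^*$. We double only after finding a feasible value above $R/2$, so $R\le4P^*$ throughout. If $R$ ever exceeds $B$, we use the weight profile instead. All profiles computed thus have length $O(Q)$.

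There are $O(k\log2Q)$ applications of Theorem 1. A suitable $\lambda=\Theta(\log(2nQ))$ makes the total failure probability at most $1/(3n)$. Every finite table entry belongs to an actual closed set, which is recovered by tracing the entry back through the stored tables. □

## 7. Concluding Remarks

We have seen that in-tree constraints do not force $n$ and $B$ to be multiplied together. The two reductions below indicate that out-tree constraints do, and hence that the dependence on $k$ in Theorem 2 is unlikely to be removable. A heavy fork can make a solution commit itself to one of many unrelated subproblems. The recurrences of Section 4 rely on the freedom to mix parts of different trees.

The first reduction is a direct application of a theorem of Abboud, Bringmann, Hermelin and Shabtay [1]. Assume the Strong Exponential Time Hypothesis (SETH). They show that for all $\gamma,\varepsilon>0$ there is a $\delta$ for which the following cannot be done in time $O(N^{1+\gamma-\varepsilon})$: given $N$ Subset Sum instances, each with at most $\delta\log N$ numbers and target $O(N^\gamma)$, decide whether at least one is solvable. For randomized algorithms, SETH is to be read in its randomized form.

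**Theorem 3.** *Assume SETH, and let $\gamma,\varepsilon>0$. Tree Knapsack on out-trees with $B=O(n^\gamma)$ cannot be solved in time $O(n^{1+\gamma-\varepsilon})$, even if $p=w$ and the tree has height two.*

*Proof.* Let the $N$ instances have targets $t_1,\ldots,t_N\le t$, and discard numbers that exceed their targets. Put $B=2t+1$. Take a root of weight zero, and give it a child of weight $B-t_i$ for each $i$. Below that child, place one leaf for each number of the $i$th instance, with that number as its weight. Let $p=w$.

Any two children of the root together weigh more than $B$. A closed set of weight exactly $B$ therefore exists if and only if some instance is solvable. Since $N\le n=O(N\log N)$, the stated running time would contradict the theorem of [1] with $\varepsilon/2$. □

SETH has recently been called into question (see the discussion in [11]), so we add a consequence that does not involve it. For comparison, the subcubic algorithms for weighted triangle problems in [2] have exponents above $2.99$.

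**Theorem 4.** *If Tree Knapsack on out-trees can be solved in time $\tilde O(n+B^2)$, then a maximum-weight triangle in an $N$-vertex graph with integer edge weights can be found in time $\tilde O(N^{8/3})$. The second algorithm is randomized if the first is.*

*Proof.* We may assume that the graph is complete tripartite with parts of $N$ vertices, by giving absent edges very negative weights. Write $e(\cdot,\cdot)$ for the edge weights, and let $r=\lceil N^{1/3}\rceil$. Cover the second and third parts by $O(N/r)$ groups of $r$ vertices each. Fix one group from each of these parts, and number the vertices of each group $0,\ldots,r-1$.

Build an out-tree with $B=2r^2-1$ and a root of weight and value zero. Attach to the root a path of $r^2-1$ vertices of weight $1$. For each vertex $x$ of the first part, give the root a child of weight $r^2$. Attach to this child two paths of $r-1$ vertices each, one with weights $r$ and the other with weights $1$.

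A closed set of weight exactly $B$ contains the child for exactly one $x$. It also contains $y$ and $z$ vertices of that child's two paths, and $r^2-1-ry-z$ vertices of the long path. All pairs $0\le y,z<r$ occur, and the last count determines the pair. We can therefore assign values, as successive differences along the paths, so that this set has value $e(x,y)+e(x,z)+e(y,z)$. The constant terms are placed on the child for $x$. Adding a large enough multiple of $w(v)$ to each $p(v)$ makes the values non-negative and forces the optimum to weigh exactly $B$.

The instance has $O(Nr)$ vertices and $B=O(r^2)$, so it is solved in time $\tilde O(N^{4/3})$. There are $O(N^{4/3})$ pairs of groups. A randomized algorithm is repeated $O(\log N)$ times on each. □

Several questions remain. Our algorithm is randomized, and its logarithmic factors are far too large for practical use. For general values it gives no improvement on $O(nB)$ when $n$ is much smaller than $B$. For $c<2$ it also falls short of the bound $\tilde O(n+B^c)$ that is available when there are no arcs. In particular, we do not know whether the in-tree problem with $p=w$ can be solved in time $\tilde O(n+B)$.
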